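# Fast Averaging on Every Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—Each node of a known weighted network holds a number, and one node wants their average to within $\varepsilon$ with probability $2/3$. If the empirical $p$-th moment is at most one, where $2\le p\le\infty$, then $O(1/\varepsilon^2)$ of the numbers suffice. We ask what it costs to collect them, when a message of any size costs the length of its edge and other nodes act only after being contacted. We determine the least expected cost on every connected $n$-node network, up to a factor $O((\log\log n)^2)$ in the cost and a constant factor in $\varepsilon$. The answer is the value of a vector-valued version of the moat packing problem for Steiner trees. The lower bound holds for all adaptive, nonlinear protocols. The upper bound uses a non-adaptive sample and nonnegative weights.**

**On planar networks the cost factor is a constant, and independent sampling at suitable rates attains it. On the hypercube we find the exact order of the cost for $n^{-1/2}\le\varepsilon\le 2^{-8}$. When $1/\varepsilon^2=n^{\alpha}$ with $0<\alpha<1$ fixed, it is $O(1)$ messages per sample, a factor $\log n$ below independent uniform sampling.**

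***Index Terms*—Averaging, Message complexity, Instance optimality.**

## I. Introduction

Bodas and Shah [1] observed that regular data should make distributed averaging cheap. Under a moment bound, $r=O(1/\varepsilon^2)$ random entries of a vector determine its average to within $\varepsilon$, however long the vector is. When the entries sit at the nodes of a network, a token can collect them in $O(rT_{\rm mix})$ steps of a random walk with mixing time $T_{\rm mix}$.

This sample size has the right order, but a network pays for communication and not for samples. The question left by [1] is how much communication a given network needs for data of a given regularity.

### A. Main result

On a star queried from its center, each sample costs one round trip and the total is $O(r)$. On a path, the cost is $\Theta(n)$ for every small $\varepsilon$, since the far half has to be visited.

Regularity interacts with the topology. Attach a path of $100\varepsilon^2 n$ nodes to the center of a star, with $\varepsilon$ small and fixed. Under a second moment bound, the far half of the path can move the average by $7\varepsilon$, so the cost is $\Omega(n)$. Under a third moment bound, the whole path contributes $O(\varepsilon^{4/3})$ and can be ignored, so the cost does not grow with $n$.

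Theorem 1 gives one formula for all networks and all moments $p\in[2,\infty]$. For a packing value $\Phi_p$ defined in Section II-A, the optimal cost satisfies

$$c\,\Phi_p(32\varepsilon)\le \mathrm{OPT}_p(\varepsilon)\le O((\log\log n)^2)\,\Phi_p(c\varepsilon),$$

with universal constants.

The difficulty in the lower bound is that a protocol reads every node on its route at no extra charge, and may extrapolate from these readings with large signed weights. We construct random data for which the information in a connected sample is bounded by its *length*, whatever its number of nodes. The difficulty in the upper bound is that mixing can be too expensive. We use cheap Markov chains that may have many slow eigenfunctions, and cancel the error in those directions by balanced resampling.

### B. Related work

The bound $O(rT_{\rm mix})$ can be improved to $O(T_{\rm mix}+rT_{\rm rel})$, where $T_{\rm rel}$ is the relaxation time, by averaging along the walk [2]. Lifted chains mix in time proportional to the diameter [3]. One can also draw independent samples and join them by a short tour, an idea that goes back to agricultural surveys [4], [5]. Each of these bounds is off by a factor of order at least $\log n$ on the hypercube.

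Chierichetti and Haddadan [6] prove lower bounds in terms of $T_{\rm mix}$ for specially constructed graphs in a crawling model. Chen, Valiant and Valiant [7] optimize the estimator when the sampling law is given. We know of no earlier characterization of the cost that holds for each individual network.

Several ingredients have antecedents.

- Scalar moat packings are the classical duals of Steiner tree relaxations [8].
- The trace–rank argument in Step 1 underlies Vybíral's variant of the Schur product theorem, which gives quadrature lower bounds in terms of the number of points [9]. To pass from number to length we use an amplification in the spirit of Bernoulli factories [10].
- Step 3 is the cube method [11] with the sub-isotropic updates of Bansal and Garg [12], [13]. We include a proof for completeness.
- The duality in Step 4 extends that for fastest mixing processes [14].
- Alternating Markov steps with moment-preserving thinning appears in [15], and our choice of hubs follows [16].

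### C. Application

Section III-A shows that independent sampling, the method of [1], is optimal up to constants on planar and doubling networks once it is well routed. Section III-B gives a cost bound in terms of a higher eigenvalue in place of the spectral gap, and uses it to solve the hypercube.

## II. Main result

### A. Problem statement

Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes, edge lengths $\ell(e)>0$, path distance $d$ and root $o$. All measures are nonnegative, and $\nu(f)=\sum_i\nu(i)f(i)$. Let $\pi$ be the uniform distribution on $V$ and $\|\cdot\|_p$ the norm of $L^p(\pi)$. Node $i$ holds $x_i$, and $x_{\rm ave}=\pi(x)$. The letters $c,C$ denote positive universal constants, and $A\lesssim B$ means $A\le CB$.

A *protocol* knows the network. It reads values one at a time, guided by a random seed and the values already read, and then outputs $\hat Y$. If $S$ is the set read, it pays $\mathrm{St}(S)$, the least length of a connected subgraph containing $S\cup\{o\}$. We require

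$$\mathbb P(|\hat Y-x_{\rm ave}|>\varepsilon)\le 1/3\quad\text{whenever }\|x\|_p\le1 .$$

Let $\mathrm{OPT}_p(\varepsilon)$ be the infimum of $\sup_{\|x\|_p\le1}\mathbb E\,\mathrm{St}(S)$ over such protocols.

Up to a factor 2, this is the total length of the messages sent, when messages have unlimited size and nodes other than $o$ act only after being contacted. Indeed, the edges used connect all active nodes to $o$. Conversely, a token can carry a non-adaptive query around a tree. The protocols in our upper bounds are all non-adaptive.

*Definition (Moat):* A moat is a triple $(\ell',\beta,u)$. Here $\ell'\ge0$ are edge lengths with path distance $d'$, $\beta$ is a measure on $V$, and $u(i)$, $i\in\operatorname{supp}\beta$, are Euclidean unit vectors. They must satisfy:

[M1.] *Slow variation:* $d'(o,i)\ge1$ and $|u(i)-u(j)|^2\le d'(i,j)$ for all $i,j\in\operatorname{supp}\beta$.

[M2.] *Spread:* $\sum_i\beta(i)u(i)u(i)^{\top}\preceq I$.

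Informally, the vectors fill $\beta(V)$ dimensions, and each new dimension takes a unit of travel to reach. In a classical moat, $u$ is constant, $\beta$ is a probability measure on a set avoiding $o$, and $\ell'$ is the indicator of the edges leaving that set.

A *packing* is a finite family of moats $(\ell_a,\beta_a,u_a)$ with weights $y_a\ge0$ such that $\sum_a y_a\ell_a\le\ell$ on every edge. With $\varphi_a=n\beta_a$, put

$$h=\sum_a y_a\varphi_a,\qquad v=\sum_a y_a\varphi_a^2,\qquad H=\pi(h)=\sum_a y_a\beta_a(V).$$

Our formula is

$$\Phi_p(\varepsilon)=\sup_{\text{packings}}\Big(H-\varepsilon\|h\|_p-\varepsilon^2\|v\|_{p/2}\Big).\tag{1}$$

For a measure $m$, we also write $\Psi(m)$ for the supremum of $H$ over packings in which every $\beta_a\le m$.

Finally, fix $\gamma\ge2$ with the following property. For each $\Delta>0$ there is a random partition of $V$ into parts of $d$-diameter at most $\Delta$ that separates any two nodes $i,j$ with probability at most $\gamma d(i,j)/\Delta$. One can always take $\gamma=O(\log n)$ [17]. One can take $\gamma=O(1)$ for graphs excluding a fixed minor [18] and for metrics of bounded doubling dimension [19].

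### B. Proposed algorithm and its properties

The algorithm takes a measure $m$, the desired sampling rate at each node. It returns a sparse random measure $N$ with mean $m$, and the protocol reads $\operatorname{supp}N$. There are two subroutines.

- $\mathrm{Round}(\nu,\lambda,W)$, built in Step 3, thins a measure $\nu$ to about $\lambda$ points per unit mass. It preserves the integral of every function in the linear space $W$.
- $\mathrm{Chain}(X,t)$, built in Step 4, returns a Markov kernel on $X$ with steps of length $O(t)$, a subset of $X$, and a space of slow functions on that subset.

*Algorithm:* Put $\theta=9/10$, $J=\lceil\log_2\gamma\rceil$ and $s=\lceil10\ln\gamma\rceil$.

*Hubs.* Let $\rho(i)$ be the least radius at which the closed ball around $i$ contains $o$ or has $m$-mass at least 1. Scan the nodes by increasing $\rho$, starting with $o$. Make $i$ a hub if its distance from every earlier hub exceeds $16\rho(i)$. Set $N=m$ on the hubs.

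*Rings.* Let $D(i)$ be the distance from $i$ to the nearest hub. For $R\in2^{\mathbb Z}$ let
$$X_R=\{i: m(i)>0,\ R/2<D(i)\le R\}.$$
Treat each nonempty ring independently. Start with $X^0=X_R$ and $\nu_0=m|_{X_R}$. For $l=0,\dots,J$:

1. Let $t_l=2^{-l-4}R$, $(P_l,X^{l+1},W_l)=\mathrm{Chain}(X^l,t_l)$ and $Z_l=X^l\setminus X^{l+1}$.
2. Let $\lambda_l=\theta^s+\sum_{j=0}^s\theta^jP_l^{s-j}1_{Z_l}$ and $\nu_l'=\mathrm{Round}(\nu_l,\lambda_l,P_l^sW_l)$.
3. Split $\nu_l'P_l^s$ into its part $\zeta_l$ on $Z_l$ and its part $\nu_{l+1}$ on $X^{l+1}$.

Put $Z_{J+1}=X^{J+1}$ and $\zeta_{J+1}=\nu_{J+1}$. On each $Z_l$, $0\le l\le J+1$, set $N=\mathrm{Round}(\zeta_l,1,\{0\})$. $\diamond$

**Theorem 1 (Cost of averaging):** For every network as above, every $p\in[2,\infty]$ and every $\varepsilon\in(0,1)$,

$$c\,\Phi_p(32\varepsilon)\le\mathrm{OPT}_p(\varepsilon)\le C(\log\gamma)^2\,\Phi_p(c\varepsilon).\tag{2}$$

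Moreover:

1. The lower bound holds even if the inputs are known to be nonnegative.
2. The upper bound is attained by the algorithm, for a suitable $m$, with an estimate that is a nonnegative linear combination of the values read.
3. Given $m$, the algorithm uses polynomially many arithmetic operations and solutions of polynomial-size semidefinite programs and eigenvalue problems. For $p=2$, one may take $m$ uniform on an explicit ball around $o$.

In particular, the algorithm costs at most $O((\log\log n)^2)$ times as much as any protocol of accuracy $c'\varepsilon$, for a universal $c'>0$. Adding 1 to our nonnegative hard inputs puts their mean in $[1,2]$. So the lower bound also applies to relative error, the criterion used in [1].

*Proof:* Steps 1 and 2 prove the lower bound. Steps 3–6 analyze the algorithm for arbitrary $m$, and Step 7 chooses $m$.

**Step 1:** For a moat $(\ell',\beta,u)$, define on $\operatorname{supp}\beta$ the kernel

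$$K(i,j)=(1-2^{-1/4})\sum_{\tau=1,2,4,8,\dots}\tau^{-1/4}\langle u(i),u(j)\rangle^{2\tau}.$$

Let $S\subseteq\operatorname{supp}\beta$, and suppose $S\cup\{o\}$ lies in a connected subgraph of $\ell'$-length $L$. Then for every $w\in\mathbb R^S$,

$$\Big(\sum_i w_i\Big)^2\lesssim L\cdot w^\top Kw.\tag{3}$$

*Proof:* (of Step 1) Write $u_\tau(i)=u(i)^{\otimes\tau}$ and $M_\tau=\sum_iw_iu_\tau(i)u_\tau(i)^\top$. The squared Frobenius norm of $M_\tau$ is $\sum_{i,j}w_iw_j\langle u(i),u(j)\rangle^{2\tau}$. Hence $K$ is positive semidefinite and, with $\|w\|_K^2=w^\top Kw$,

$$\|M_\tau\|_F\le3\tau^{1/8}\|w\|_K .$$

Since $1-z^\tau\le\tau(1-z)$ on $[-1,1]$, condition [M1] gives $|u_\tau(i)-u_\tau(j)|^2\le\tau d'(i,j)$.

Call $f(i)=u_\tau(i)^\top Au_\tau(i)$ a *$\tau$-test* if $0\preceq A\preceq I$. For $0<\eta\le1$, let $\omega(\tau,\eta)$ be the supremum of $|\sum_iw_if(i)|$ over $\tau$-tests with $f\le\eta$ on $S$. The constant function 1 is a 1-test, so it suffices to bound $\omega(1,1)$. We derive two recursions.

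First, if $f$ is a $\tau$-test, then $f^2$ and $2f-f^2$ are $2\tau$-tests, with matrices $A\otimes A$ and $I-(I-A)\otimes(I-A)$. Their average is $f$. Thus for $\eta\le1/2$,

$$\omega(\tau,\eta)\le\tfrac12\omega(2\tau,2\eta)+\tfrac12\omega(2\tau,\eta^2).\tag{4}$$

Second, let $Q\subseteq S$ be maximal with pairwise $d'$-distances greater than $\eta/\tau$. A closed walk from $o$ of length at most $2L$ visits all of $Q$, and $d'(o,Q)\ge1$. So $|Q|\le2\tau L/\eta$. Given $A$, let $\Pi$ be the orthogonal projection onto the span of $A^{1/2}u_\tau(j)$, $j\in Q$, and split

$$A=A^{1/2}\Pi A^{1/2}+A^{1/2}(I-\Pi)A^{1/2}.$$

The first matrix has Frobenius norm at most $\sqrt{|Q|}$. The second defines a $\tau$-test. Its value at $i\in S$ is $|(I-\Pi)A^{1/2}(u_\tau(i)-u_\tau(j))|^2\le\eta$, where $j\in Q$ is nearest to $i$. Therefore

$$\omega(\tau,1)\le3\tau^{5/8}\sqrt{2L/\eta}\,\|w\|_K+\omega(\tau,\eta).\tag{5}$$

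Let $B=\sup_{\tau,\eta}\omega(\tau,\eta)/(\tau^{5/8}\eta^{1/4})$, with $\tau$ ranging over powers of two. It is finite because $\omega(\tau,\eta)\le\eta\sum_i|w_i|$.

For $\eta\le2^{-16}$, inequality (4) bounds the ratio by $2^{-3/8}(2^{1/4}+1/16)B\le0.97B$. For $\eta>2^{-16}$, use $\omega(\tau,\eta)\le\omega(\tau,1)$ and apply (5) with $2^{-20}$ in place of $\eta$. This bounds the ratio by $C\sqrt L\|w\|_K+B/2$. Taking the supremum gives $B\le2C\sqrt L\|w\|_K$. ■

**Step 2:** Any protocol that is correct on the nonnegative inputs with $\|x\|_p\le1$ has expected cost at least $c\,\Phi_p(32\varepsilon)$ on one of them.

*Proof:* (of Step 2) Take a packing whose objective in (1), at accuracy $32\varepsilon$, is positive. Then

$$\|h\|_p\le H/(32\varepsilon),\qquad\|\sqrt v\|_p\le\sqrt H/(32\varepsilon).\tag{6}$$

It suffices to show that the cost is at least $cH$.

Let $g_a$ be independent centered Gaussian vectors whose covariances $K_a$ are the kernels of Step 1. Set $g=\sum_a\sqrt{y_a}\,\varphi_ag_a$, and let $\Gamma$ be its covariance. We have $K_a(i,i)=1$ and $0\le K_a(i,j)\le\langle u_a(i),u_a(j)\rangle^2$. So $\Gamma$ has nonnegative entries and diagonal $v$, and by [M2],

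$$\sum_{i,j}\pi(i)\pi(j)\Gamma(i,j)\le\sum_ay_a\sum_{i,j}\beta_a(i)\beta_a(j)\langle u_a(i),u_a(j)\rangle^2\le H.\tag{7}$$

Let $w$ be supported on a set $S$. Let $L_a$ be the $\ell_a$-length of a tree attaining $\mathrm{St}(S)$, so that $\sum_ay_aL_a\le\mathrm{St}(S)$. By (3) and Cauchy–Schwarz,

$$|w^\top h|\lesssim\sum_ay_a\sqrt{L_a}\,\|w\varphi_a\|_{K_a}\le\sqrt{\mathrm{St}(S)\,w^\top\Gamma w}.\tag{8}$$

*Two input laws.* Put $\alpha=31/\sqrt H$ and $b=\sqrt v+\alpha h$. For $\sigma\in\{0,1\}$ let $g^\sigma=g+\sigma\alpha h$ and

$$x^\sigma_i=\frac{\varepsilon}{\sqrt H}\min\{\max(g^\sigma(i),0),\,b(i)\}.$$

These inputs are nonnegative, and $\|x^\sigma\|_p\le1$ surely by (6).

The clipping has derivative in $[0,1]$. So the Gaussian Poincaré inequality $\operatorname{Var}F(g)\le\mathbb E[\nabla F^\top\Gamma\nabla F]$ and (7) give $\operatorname{Var}(x^\sigma_{\rm ave})\le\varepsilon^2$.

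Also $x^1_i\ge x^0_i$. The difference equals $\varepsilon\alpha h(i)/\sqrt H$ on the event $0\le g(i)\le\sqrt{v(i)}$, which has probability at least $1/3$. Hence $\mathbb Ex^1_{\rm ave}-\mathbb Ex^0_{\rm ave}\ge31\varepsilon/3>10\varepsilon$.

By Chebyshev's inequality, under law $\sigma$ the output is within $5\varepsilon$ of $\mathbb Ex^\sigma_{\rm ave}$ with probability at least $2/3-1/16>3/5$. The two output laws are therefore at total variation distance at least $1/5$.

*Information.* Let the transcript consist of the seed, the set $S$ that was read, and the unclipped values $g^\sigma|_S$. It determines the output. By Pinsker's inequality, the divergence of its law for $\sigma=0$ from its law for $\sigma=1$ is at least $2/25$.

By (8) with $S=V$, the vector $h$ is orthogonal to the kernel of $\Gamma$. So some linear functional $\xi$ of $g$ has $\operatorname{Cov}(\xi,g(i))=h(i)$ for all $i$. For a fixed set $T$, write $\xi_T=\mathbb E[\xi\mid g|_T]=w^\top g$ with $w$ supported on $T$. Then $\operatorname{Var}\xi_T=w^\top\Gamma w=w^\top h$, so (8) gives $\operatorname{Var}\xi_T\lesssim\mathrm{St}(T)$.

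The likelihood ratio for the values on $T$ is $\exp(\alpha\xi_T-\frac12\alpha^2\operatorname{Var}\xi_T)$. The event $\{S=T\}$ depends only on the seed and those values. Under $\sigma=0$ we thus have $\sum_T\mathbb E[1_{S=T}\,\xi_T]=\mathbb E\xi=0$, and the divergence equals

$$\frac{\alpha^2}2\sum_T\mathbb P(S=T)\operatorname{Var}\xi_T\lesssim\frac{\mathbb E\,\mathrm{St}(S)}H .$$

It follows that $\mathbb E\,\mathrm{St}(S)\ge cH$. ■

**Step 3:** Let $\nu$ be a measure, $\lambda$ a positive function and $W$ a linear space of functions. There is a random measure $\nu'=\mathrm{Round}(\nu,\lambda,W)$, supported in $\operatorname{supp}\nu$, with $\mathbb E\nu'=\nu$ and $\nu'(f)=\nu(f)$ for all $f\in W$. Furthermore, for every function $f$,

$$\operatorname{Var}\nu'(f)\le2\nu(f^2/\lambda),\qquad\mathbb E|\operatorname{supp}\nu'|\le\nu(\lambda)+2\dim W.$$

*Proof:* (of Step 3) We run a martingale from $z_i=\lambda(i)\nu(i)$. It moves only the coordinates in $\mathcal I=\{i:0<z_i<1\}$, and it stops once $|\mathcal I|\le2\dim W$. Before it stops, the space

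$$\mathcal N=\Big\{w\in\mathbb R^{\mathcal I}:\sum_iw_if(i)/\lambda(i)=0\text{ for all }f\in W\Big\}$$

has dimension greater than $|\mathcal I|/2$.

We claim that some $\Sigma\succeq0$ of trace one, with range in $\mathcal N$, satisfies $\Sigma\preceq2\operatorname{diag}\Sigma$. If not, the minimax theorem gives $Y\succeq0$ with $w^\top Yw>2w^\top(\operatorname{diag}Y)w$ for all unit $w\in\mathcal N$. After a small perturbation, $Y$ is positive definite. Rescaled to have unit diagonal, it has trace $|\mathcal I|$ and more than $|\mathcal I|/2$ eigenvalues above 2, which is impossible.

Write $\Sigma=\sum_a\sigma_aw_aw_a^\top$ with $\sigma_a>0$ and unit $w_a\in\mathcal N$. Let $b_a^\pm>0$ be the largest steps along $\pm w_a$ that keep the moving coordinates in $[0,1]$. Choose $a$ with probability proportional to $\sigma_a/(b_a^+b_a^-)$. Then take one of its two steps, with the probabilities that give mean zero. The covariance of this move is proportional to $\Sigma$, and at least one coordinate leaves $\mathcal I$.

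Summing over the moves, the final vector $z'$ satisfies $\operatorname{Cov}z'\preceq2\operatorname{diag}(\operatorname{Var}z_i')$. Each coordinate either never moves or stays in $[0,1]$, so $\operatorname{Var}z_i'\le\lambda(i)\nu(i)$. At most $\sum_iz_i'+2\dim W$ coordinates are nonzero. Take $\nu'=z'/\lambda$. ■

For $X\subseteq\operatorname{supp}m$ and $t>0$, let $k(X,t)$ be the supremum of $\beta(X)$ over measures $\beta\le m$ on $X$ whose support carries unit vectors satisfying [M2] and $|u(i)-u(j)|^2\le d(i,j)/t$. This quantity is monotone in $X$. In Steps 4 and 6, norms and inner products of functions are those of $L^2(m)$.

**Step 4:** Let $k=k(X,t)$. There is a triple $(P,U,W)=\mathrm{Chain}(X,t)$ with the following properties.

- $P$ is an $m$-reversible Markov kernel on $X$, with $0\preceq P\preceq I$ and steps of length at most $160t$.
- $U\subseteq X$ and $m(X\setminus U)\le2k$.
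- $W$ is the span of the eigenfunctions of $1_UP1_U$ with eigenvalue above $\theta$, and $\dim W\le4k$.

*Proof:* (of Step 4) For symmetric conductances $c_{ij}\ge0$ on pairs in $X$, define the self-adjoint operator $\mathcal L$ by $\langle f,\mathcal Lf\rangle=\sum_{\{i,j\}}c_{ij}(f(i)-f(j))^2$. Over conductances, functions $\kappa:X\to[0,1]$ and operators $A\succeq0$, solve

$$\min\ \operatorname{tr}A+m(\kappa)\quad\text{subject to}\quad\mathcal L+A+\kappa\succeq I,\qquad\sum_jc_{ij}\frac{d(i,j)}{8t}\le m(i)\ \ (i\in X).$$

The program is strictly feasible and has compact sublevel sets. So the minimum is attained and equals the dual value.

Represent the multiplier of the matrix constraint by vectors $F(i)$, and let $\alpha_i\ge0$ be the other multipliers. Minimizing the Lagrangian over $\kappa$, $A$ and $c_{ij}$ yields, respectively, the dual objective and its two constraints:

$$\sum_im(i)\big(\min\{1,|F(i)|^2\}-\alpha_i\big),$$
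$$\sum_im(i)F(i)F(i)^\top\preceq I,\qquad|F(i)-F(j)|^2\le(\alpha_i+\alpha_j)\frac{d(i,j)}{8t}.$$

On the set where $\alpha_i<|F(i)|^2$, put $u=F/|F|$ and $\beta=m\min\{1,|F|^2\}$. Put $\beta=0$ elsewhere. Then [M2] holds, and on that set

$$|u(i)-u(j)|^2\le\frac{4|F(i)-F(j)|^2}{\max\{|F(i)|^2,|F(j)|^2\}}\le\frac{d(i,j)}t .$$

The dual objective is at most $\beta(X)\le k$. So an optimal primal solution has $\operatorname{tr}A+m(\kappa)\le k$.

Let $U=\{\kappa\le1/2\}$, so that $m(X\setminus U)\le2k$. Let $A'$ be the spectral part of $A$ with eigenvalues above $1/4$. It has rank at most $4k$, and $I+\mathcal L+A'\succeq\frac74-\kappa$. Inverting and compressing to $U$ gives

$$1_U(I+\mathcal L+A')^{-1}1_U\preceq\tfrac45I .$$

The operator $P_*=(I+\mathcal L)^{-1}$ differs from $(I+\mathcal L+A')^{-1}$ by rank at most $4k$. So $1_UP_*1_U$ has at most $4k$ eigenvalues above $4/5$.

Now $P_*$ is the kernel of the chain with jump rates $c_{ij}/m(i)$, run for an exponential time of mean one. From any start, its expected displacement is at most $8t$. Form $P$ by staying in place instead of making any move of $P_*$ longer than $160t$. This rule is symmetric and, by Markov's inequality, affects mass at most $1/20$ in each row. So $P-P_*$ is a Laplacian with $0\preceq P-P_*\preceq I/10$, and the claims follow. ■

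**Step 5:** Let $M$ be the length of a minimum spanning tree of the hubs in the metric $d$. Let $B_R=\sup_{t\le R/16}t\,k(X_R,t)$. Then

$$\sum_RB_R\le3\Psi(m),\qquad M\le48\Psi(m),\qquad R\,m(X_R)\le64\gamma B_R.\tag{9}$$

*Proof:* (of Step 5) Regard the edges as segments and extend $D$, the distance to the hubs, to their points. Let $\ell_R(e)$ be the length of the part of $e$ on which $R/4<D<2R$. Then $\sum_R\ell_R\le3\ell$.

*First bound.* A path from $i\in X_R$ stays in this band for its first $R/4$ units of length. So the $\ell_R$-distance from $i$ to any node $j$ is at least $\min\{d(i,j),R/4\}$. Unit vectors have squared distance at most 4, and $d(i,o)>R/2$. Hence for $t\le R/16$, any pair $(\beta,u)$ admissible for $k(X_R,t)$ gives a moat $(\ell_R/t,\beta,u)$. One such moat per ring, with weight $t/3$, forms a packing.

*Second bound.* Link hubs at distance at most $2R$, and consider the clusters that do not contain $o$. Call a cluster good if it contains a hub $i$ with $\rho(i)\le R/2$. Let $g_R$ be the number of good clusters.

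For such a hub, $d(i,o)>16\rho(i)$, so its ball of radius $\rho(i)$ has mass at least 1. For each good cluster, put one unit of measure $\beta\le m$ on one such ball. Let $u$ be constant on each ball and orthogonal between balls.

Along a path from one of these balls to $o$ or to another ball, the distance from the starting cluster crosses $[R/2,R]$. In that range it equals $D$, so the path has $\ell_R$-length at least $R/2$. Thus $(4\ell_R/R,\beta,u)$ is a moat. The weights $R/12$ give $\sum_RRg_R\le12\Psi(m)$.

Distinct hubs satisfy $d(i,j)>16\max\{\rho(i),\rho(j)\}$. So a cluster that is not good is a single hub $i$ with $R<2\rho(i)$. Rooting the spanning tree at $o$ also shows that $M\ge16\sum_{\text{hubs}}\rho(i)$. Since $M$ is the integral, over the linking distance, of the number of clusters not containing $o$,

$$M\le\sum_R2Rg_R+\sum_{\text{hubs }i}\ \sum_{R<2\rho(i)}2R\le24\Psi(m)+M/2 .$$

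*Third bound.* Every node has $D(i)\le16\rho(i)$, so $\rho>R/32$ on $X_R$. Take the random partition with $\Delta=R/32$. Every part that meets $X_R$ has mass less than 1.

Let $u(i)$ have one coordinate for each pair (partition, part). This coordinate is the square root of the probability of the partition if the part contains $i$, and zero otherwise. Then $|u(i)|=1$ and $|u(i)-u(j)|^2\le64\gamma d(i,j)/R$. By Cauchy–Schwarz, $\langle w,u(i)\rangle^2$ is at most the sum of the squared coordinates of $w$ whose part contains $i$. Hence [M2] holds for $\beta=m|_{X_R}$, and $k(X_R,R/(64\gamma))=m(X_R)$. ■

**Step 6:** The output of the algorithm satisfies, for every function $f$,

$$\mathbb EN=m,\qquad\operatorname{Var}N(f)\lesssim m(f^2),\qquad\mathbb E\,\mathrm{St}(\operatorname{supp}N)\lesssim(\log\gamma)^2\,\Psi(m).\tag{10}$$

*Proof:* (of Step 6) The rings are independent, so fix one and let $f$ be supported on it. Rounding is unbiased and $P_l$ preserves $m|_{X^l}$. By induction, $\mathbb E\nu_l=m|_{X^l}$ and $\mathbb E\zeta_l=m|_{Z_l}$. This gives $\mathbb EN=m$.

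*One level.* Drop the index $l$ and write $U=X^{l+1}$. We claim that every $f_0$ on $X^l$ orthogonal to $W$ satisfies

$$m\big((P^sf_0)^2/\lambda\big)\le13\|f_0\|^2.\tag{11}$$

Put $f_{j+1}=P(1_Uf_j)$. By the definition of $W$, we have $\|1_Uf_j\|\le\theta^j\|f_0\|$, and hence $\|f_j\|\le\theta^{j-1}\|f_0\|$. Telescoping gives

$$P^sf_0=1_Uf_s+\sum_{j=0}^sP^{s-j}(1_Zf_j).$$

By Cauchy–Schwarz and the definition of $\lambda$, pointwise,

$$\frac{(P^sf_0)^2}\lambda\le\theta^{-s}1_Uf_s^2+\sum_{j=0}^s\theta^{-j}P^{s-j}(1_Zf_j^2).$$

The integral of the right side is at most $\sum_{j=0}^s\theta^{-j}\|f_j\|^2\le13\|f_0\|^2$, which proves (11).

*Variance.* Define backwards

$$G_{J+1}=f1_{Z_{J+1}},\qquad F_l=f1_{Z_l}+G_{l+1},\qquad G_l=P_l^sF_l,$$

extending each function by zero outside its domain. Then $\nu_l'(G_l)=\zeta_l(f)+\nu_{l+1}(G_{l+1})$ and $\nu_0(G_0)=m(f)$. Therefore

$$\sum_{l=0}^{J+1}\zeta_l(f)-m(f)=\sum_{l=0}^J(\nu_l'-\nu_l)(G_l),$$

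and the right side is a sum of martingale differences.

Let $G_{l+1}^\perp$ be the component of $G_{l+1}$ orthogonal to $W_l$. The rounding at level $l$ is exact on $P_l^sW_l$. By Step 3 and (11), the $l$-th difference has variance at most

$$26\big(\|f1_{Z_l}\|^2+\|G_{l+1}^\perp\|^2\big).$$

To sum these terms, let $\mathcal E_l(F)=\langle F,(I-P_l)F\rangle$. Since $G_{l+1}$ is supported on $X^{l+1}$,

$$\tfrac1{10}\|G_{l+1}^\perp\|^2\le\mathcal E_l(G_{l+1})\le2\mathcal E_l(F_l)+2\|f1_{Z_l}\|^2 .$$

Since $P_l^{2s}\preceq P_l$,

$$\mathcal E_l(F_l)\le\|F_l\|^2-\|G_l\|^2=\|f1_{Z_l}\|^2+\|G_{l+1}\|^2-\|G_l\|^2 .$$

The last expressions sum to at most $\|f\|^2$. So the total variance is $O(\|f\|^2)$, independently of $J$. The final roundings add at most $2\|f\|^2$.

*Cost.* Let $k_l=k(X_R,t_l)$. Steps 3 and 4, with $\theta^s\le1/\gamma$, give

$$\mathbb E|\operatorname{supp}\nu_l'|\le\theta^sm(X_R)+10m(Z_l)+8k_l\le m(X_R)/\gamma+28k_l .$$

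The expected number of final points in $Z_l$ is at most $2k_l$ for $l\le J$, and at most $m(X_R)$ for $l=J+1$.

Join each point of $\nu_0'$ to a hub, at cost at most $R$. Each point of $\nu_{l+1}$ or $\zeta_l$ lies within $160st_l$ of a point of $\nu_l'$; join it to that point if it survives its rounding. The expected length added for this ring is

$$\lesssim s\sum_{l=0}^Jt_l\big(k_l+m(X_R)/\gamma\big)+st_Jm(X_R)\lesssim s\big(JB_R+R\,m(X_R)/\gamma\big).$$

By (9), this is $O(sJB_R)$. Summing over the rings and adding $M$ proves (10). ■

**Step 7:** For $0<\varepsilon<1$ there is a measure $m$ with $\Psi(m)\le4\Phi_p(\varepsilon/4)$ for which a nonnegative linear estimate based on $N$ has root mean square error $O(\varepsilon)$. For $p=2$ it can be chosen explicitly.

*Proof:* (of Step 7) Let $\mathcal K$ be the compact convex set of pairs of nonnegative functions $(z,q)$ with $\|z\|_{p'}\le\varepsilon$ and $\|q\|_{(p/2)'}\le\varepsilon^2$. Primes denote conjugate exponents. The objective in (1) equals

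$$\min_{(z,q)\in\mathcal K}\pi\big((1-z)h-qv\big).$$

The pairs $(h,v)$ that arise from packings form a convex set. By the minimax theorem, a single $(z,q)\in\mathcal K$ satisfies $\pi((1-z)h-qv)\le\Phi_p(\varepsilon)$ for all packings. Replace $q$ by $q+\varepsilon^2$, which preserves this inequality.

Let $m=\pi/(4q)$ on $\{z\le1/2\}$ and $m=0$ elsewhere. If $\beta_a\le m$, then $(1-z)\varphi_a-q\varphi_a^2\ge\varphi_a/4$. Hence $\Psi(m)\le4\Phi_p(\varepsilon)\le4\Phi_p(\varepsilon/4)$.

Output $\hat Y=N(4qx)$. By Hölder's inequality, its bias is at most $2\pi(z|x|)\le2\varepsilon$. By (10), its variance is $O(\pi(qx^2))=O(\varepsilon^2)$.

For $p=2$ there is a simpler choice. Let $r=\varepsilon^{-2}$, and let $R_*$ be the least radius with $\pi\{d(o,\cdot)>R_*\}\le\varepsilon^2$. Take $m=r\pi$ on the closed ball of radius $R_*$ around $o$, and output $N(x)/r$. The bias is at most $\varepsilon$ and the variance is $O(\varepsilon^2)$.

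It remains to bound $\Psi(m)$, which is zero if $R_*=0$. Otherwise the set $\{d(o,\cdot)\ge R_*\}$ has $\pi$-mass greater than $\varepsilon^2$. Its uniform distribution, with constant $u$ and lengths $\ell/R_*$, is a moat that can be packed with weight $R_*$. Average this packing with any packing of value $H_0$ admissible for $\Psi(m)$. The result has $H=(H_0+R_*)/2$, and every $\varphi_a\le r$.

By [M1], the moats of any packing whose measure charges $i$ have total weight at most $d(o,i)$. Applying this to the packing of value $H_0$ shows that the average has $h\le rR_*\le2rH$. So $\|h\|_2\le\sqrt{2r}\,H$ and $\|v\|_1\le rH$. Consequently

$$\Phi_2(\varepsilon/4)\ge\big(1-\tfrac{\sqrt2}4-\tfrac1{16}\big)H\ge H_0/4 .\qquad\blacksquare$$

Apply Step 7 with $\varepsilon$ replaced by a small constant multiple of itself. Chebyshev's inequality and (10) then give the upper bound in (2). There are at most $n$ nonempty rings. Each call to Chain solves one semidefinite program, and each call to Round solves at most $n$. We may assume $\gamma=O(\log n)$, so the computational claim follows. This proves Theorem 1. ■

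## III. Applications

### A. Independent sampling

*The problem:* How much is lost by choosing the samples independently and only optimizing the route?

*Sampling algorithm:* Take $m$ from Step 7, at accuracy $c\varepsilon$. Include each node $i$ independently with probability $\min\{1,m(i)\}$, and give it weight $N(i)=\max\{1,m(i)\}$ if it is included. Collect the sample along its minimum spanning tree with the root. $\diamond$

**Corollary 2:** This protocol has accuracy $\varepsilon$ and expected cost $O(\gamma\,\Phi_p(c'\varepsilon))$, for a universal $c'>0$. On networks that exclude a fixed minor or have bounded doubling dimension, it is therefore optimal up to constant factors in cost and accuracy.

*Proof:* We have $\mathbb EN=m$ and $\operatorname{Var}N(f)\le m(f^2)$, so the error bounds of Step 7 apply. Joining each sample to its nearest hub gives expected length at most $M+\sum_RR\,m(X_R)$. By (9), this is $O(\gamma\Psi(m))$. A minimum spanning tree costs at most twice a Steiner tree. The last assertion follows from $\gamma=O(1)$ and Step 2. ■

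For $p=2$, this amounts to uniform sampling after discarding at most an $O(\varepsilon^2)$ fraction of the nodes, those farthest from the root.

### B. Averaging without mixing

*The problem:* When a good Markov kernel is known, we want a cost bound that does not depend on its spectral gap. Let $P$ be a symmetric Markov kernel on $V$ with steps of length at most $t$. Let $W$ be the span of its eigenfunctions with eigenvalues outside $[-1/2,1/2]$, and let $k=\dim W$.

*Branching algorithm:* Put $r_0=12/\varepsilon^2$, and let $J\ge0$ be least with $r_02^{-J}\le k$. Start from $\nu_{J+1}=\pi$. For $j=J,\dots,0$ let $\nu_j=\mathrm{Round}(\nu_{j+1}P,\,r_02^{-j},\,W)$. Output $\nu_0(x)$. $\diamond$

*Analysis:* The error is the sum of the martingale differences $(\nu_j-\nu_{j+1}P)(P^jx)$. The component of $P^jx$ orthogonal to $W$ has norm at most $2^{-j}$. By Step 3, the variance is at most $\sum_j2\cdot2^j4^{-j}/r_0\le\varepsilon^2/3$.

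The expected support size is at most $3k$ at level $J$, and at most $3r_02^{-j}$ at each level $j<J$. A point at level $j<J$ lies within $t$ of a point at level $j+1$. Hence for all $p\ge2$,

$$\mathrm{OPT}_p(\varepsilon)\le3k\operatorname{diam}(G)+72\,t/\varepsilon^2.\tag{12}$$

**Theorem 3 (Hypercube):** Let $G$ be the hypercube $\{0,1\}^b$ with unit lengths and $n=2^b$ nodes. Let $n^{-1/2}\le\varepsilon\le2^{-8}$ and $r=\varepsilon^{-2}$. Write $\Lambda(j)=\sum_{i\le j}\binom bi$, and let $q$ be least with $\Lambda(q)\ge r$. Then, uniformly in $p\in[2,\infty]$,

$$\mathrm{OPT}_p(\varepsilon)=\Theta(rb/q).$$

*Proof:* For the lower bound, let $u(i)$ list the Walsh characters of degree at most $q$ at $i$, divided by $\sqrt{\Lambda(q)}$. A given bit appears in at most a fraction $q/b$ of these characters. So $|u(i)-u(j)|^2\le4q\,d(i,j)/b$. By orthogonality, $\pi(uu^\top)=I/\Lambda(q)\preceq I/r$.

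Let $X=\{d(o,\cdot)\ge b/4\}$, so that $\pi(X)\ge1/2$. Let $\phi=2^{-13}r$. Then $\ell'=4q/b$, $\beta=\phi\,\pi|_X$ and $u$ form a moat, which can be packed with weight $y=b/(4q)$. Thus

$$\Phi_p(32\varepsilon)\ge y\phi\big(\tfrac12-32\varepsilon-(32\varepsilon)^2\phi\big)\ge y\phi/4,$$

and Step 2 applies.

For the upper bound, let $P$ consist of $t=\lceil4b/q\rceil$ steps of the walk that resamples one random bit. A character of degree $j$ has eigenvalue $(1-j/b)^t$, which is at most $1/e$ for $j>q/4$. So $k\le\Lambda(a)$, where $a=\lfloor q/4\rfloor$.

Since $a\le b/4$, the ratio $\binom b{i-1}/\binom bi$ is at most $1/3$ for $1\le i\le a$. Hence $\Lambda(a)\le\frac32\binom ba$. On the other hand,

$$r>\Lambda(q-1)\ge\sum_{i=a}^{3a}\binom bi\ge(2a+1)\binom ba\ge\frac q3\binom ba .$$

So $k\lesssim r/q$, and (12) gives cost $O(rb/q)$. ■

The price of a sample thus falls as the required accuracy rises. It is $\Theta(\log n)$ when $r$ is polylogarithmic in $n$. It is $\Theta(1)$ when $r=n^\alpha$ with $0<\alpha<1$ fixed, because then $q=\Theta(b)$.

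In the latter regime, independent uniform sampling at rate $\Theta(r/n)$ costs $\Omega(r\log n)$ under any routing. Indeed, a ball of radius $c_\alpha b$ has $o(n/r)$ nodes for small enough $c_\alpha>0$, so most samples are at least that far from all the others. The diameter, relaxation time and mixing time of the lazy walk are also $\Omega(\log n)$.

## IV. Conclusion

Under any moment bound of order at least two, the cost of averaging on a known network is governed by the packing problem (1). A packing yields a hard Gaussian input. Conversely, when no large packing exists, duality supplies cheap Markov chains that can be combined into a good sample. The two bounds agree up to $O((\log\log n)^2)$ in cost and a constant in accuracy.

Two questions remain open. We do not know whether the factor $(\log\gamma)^2$ can be replaced by a constant on all networks. We have also worked at fixed confidence. Taking the median of repeated runs gives failure probability $\delta$ at $O(\log(1/\delta))$ times the cost, but repeated runs can share edges, and we have not determined the optimal dependence on $\delta$.
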